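\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Sem}{\mathrm{Sem}}
\newcommand{\Inf}{\mathrm{Inf}}

\begin{document}
\title{Beyond $1-1/e$ for $k$-Representative Queries:\\
The Optimal Ratio under Bounded References}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-SIR query selects $k$ elements of a social stream so as to maximize the sum of a
semantic score and an influence score. Wang, Li, and Tan answer it with ratio
$1-1/e-\varepsilon$. We determine how much more is possible when each element refers to
at most $P$ others, with no limit on how often an element is referred to. For the influence
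score, the best ratio we know of for large $P$ is $1-(1-1/P)^P$, due to Ageev and
Sviridenko. We improve it to
\[
 \rho_P=1-\Bigl(1-\frac1{P-1}\Bigr)^{P},
\]
up to an arbitrarily small $\varepsilon$, for every sufficiently large $P$. This
asymptotically triples the advantage over $1-1/e$, and it is exactly optimal under the
Unique Games Conjecture. The same threshold holds for maximum coverage with frequency $P$.
For arbitrary $k$-SIR queries, we obtain $1-1/e$ times the semantic score of an optimal
result plus $\rho_P-O(P^{-7/6})$ times its influence score. Both results come from rounding
a semidefinite relaxation with correlated log-normal intensities.
\end{abstract}

\section{Introduction}

A search over a social stream should return a few posts that cover the subject and that
other users have responded to. Wang, Li, and Tan~\cite{WLT} formalized this task as the
\emph{Semantic and Influence aware $k$-Representative} ($k$-SIR) query. Their main theorem
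says that the algorithm MTTD returns a $(1-1/e-\varepsilon)$-approximate result. Its proof
uses only that the score is monotone and submodular.

The influence score has more structure. A post may be shared thousands of times, but each
new post refers to few earlier ones. Let $P$ be the maximum number of references made by an
element. In~\cite{WLT}, this parameter affects only the cost of index maintenance. It also
affects approximability, because the influence score is a coverage function in which each
item can be covered by at most $P$ candidates. For such functions, the linear programming
method of Ageev and Sviridenko~\cite{AS} has ratio $1-(1-1/P)^P$. To our knowledge, no better
polynomial-time ratio was known for large $P$.

That method is tight when an item has $P$ candidates, each with fractional value $1/P$.
A semidefinite relaxation that claims to cover such an item with certainty must make the
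candidates negatively correlated, and a rounding algorithm can exploit this. The difficulty
is that the same rounding loses on items whose candidates are positively correlated.
We give each candidate a log-normal intensity and prove that, for the right variance, this
loss is paid for by the overlap among the candidates.

Our contributions are listed below and compared with earlier bounds in
Table~\ref{tbl:results}.
\begin{itemize}
\item For every $k$-SIR query and every $P\ge2$, we keep the coefficient $1-1/e$ on the
semantic score and exceed $1-(1-1/P)^P$ on the influence score. For large $P$, the influence
coefficient is within $O(P^{-7/6})$ of $\rho_P$. (Theorem~\ref{thm:all})
\item For influence queries, and for weighted maximum coverage with frequency $P$, we
achieve $\rho_P-\varepsilon$ for all $P$ above an absolute constant.
(Theorem~\ref{thm:exact})
\item We show by a standard reduction that $\rho_P$ cannot be exceeded under the Unique
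Games Conjecture. (Theorem~\ref{thm:hard})
\end{itemize}
These are results on approximability. Our algorithm runs in polynomial time for fixed $P$
and $\varepsilon$, but it is far slower than MTTD, and we report no experiments.

\begin{table}[ht]
\centering\small
\caption{Coefficients of the two scores, up to an additive loss of $\varepsilon\,\OPT$}
\label{tbl:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}\hline
\textbf{Method} & \textbf{Semantic} & \textbf{Influence}\\\hline
MTTD~\cite{WLT} & $1-1/e$ & $1-1/e$\\
Method of~\cite{AS} & $1-1/e$ & $1-(1-1/P)^P=1-\frac1e+\frac1{2eP}+O(P^{-2})$\\
Theorem~\ref{thm:all} & $1-1/e$ & $1-\frac1e+\frac3{2eP}-O(P^{-7/6})$\\
Theorem~\ref{thm:exact} (influence only, large $P$) & -- &
$\rho_P=1-\frac1e+\frac3{2eP}+O(P^{-2})$\\\hline
Upper limits (Theorem~\ref{thm:hard}) & $1-1/e$ & $\rho_P$\\\hline
\end{tabular}
\end{table}

\section{Related Work}

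\textbf{Submodular Maximization.}
The greedy algorithm has ratio $1-1/e$ under a cardinality constraint~\cite{NWF}, which is
optimal even for coverage unless $\mathrm{P}=\mathrm{NP}$~\cite{Feige}. MTTD combines
descending thresholds~\cite{BV} with ranked lists. The ratio $1-1/e-\varepsilon$ is also
attainable with $O(n\log(1/\varepsilon))$ evaluations by a randomized algorithm~\cite{MBKVK}
and with $O(n/\varepsilon)$ by a deterministic one~\cite{LFKK}. These results improve speed
but not the ratio. Guarantees with different coefficients on two parts of an objective
appear in the work of Sviridenko, Vondr\'ak, and Ward~\cite{SVW}.

\textbf{Maximum Coverage with Structure.}
The closest earlier result is that of Ageev and Sviridenko~\cite{AS}. The case $P=2$ is
Max $k$-Vertex Cover. There, semidefinite programming gives ratio $0.92$~\cite{RT,Man}, and
the Unique Games Conjecture (UGC) rules out more than about $0.929$~\cite{AuSt}. We do not
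improve on this case. For $P=3$, Cohen-Addad, Karthik, and Lee~\cite{CKL} prove hardness
beyond $7/8=\rho_3$. Bounded frequency also permits approximation schemes with running time
exponential in $k$~\cite{SF}. Other assumptions that allow a ratio above $1-1/e$ include a
budget proportional to the number of sets~\cite{FSS} and linear shallow cell
complexity~\cite{BCM}. Bounded frequency implies neither.

\textbf{Semidefinite Rounding and Hardness.}
We use the Lasserre hierarchy~\cite{Las} and control the size of the output by the
conditioning method of~\cite{BRS,RT}. Turning a Gaussian projection into a selection
probability is the RPR$^2$ framework of Feige and Langberg~\cite{FL}. Our analysis uses
Hunter's spanning-tree bound on a union~\cite{Hun} and Slepian's comparison
argument~\cite{Sle}. The hardness proof follows Austrin and Mossel~\cite{AM}, with the
classical example of pairwise independent events whose union is certain. An earlier case of
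a semidefinite algorithm meeting a pairwise independence barrier is
Max~3-SAT~\cite{KZ,Zwi}. What is new here is the log-normal rounding rule and its analysis.

\section{Problem Formulation}

\subsection{Data Model}

We use the model of~\cite{WLT} at a fixed query time. An element $a$ has a bag of words and
a set $\mathrm{ref}(a)$ of earlier elements. The window $W$ holds the recent elements. The
active set $A$ consists of $W$ and all elements that $W$ refers to. We assume
$|\mathrm{ref}(b)|\le P$ for all $b\in W$. For each topic $i$, a topic model supplies
probabilities $p_i(\omega)$ for words and $p_i(a)$ for elements. The weight
$\mathrm{wt}_i(\omega,a)\ge0$ is $-p_i(\omega)p_i(a)\log(p_i(\omega)p_i(a))$ times the
number of occurrences of $\omega$ in $a$.

\subsection{Query Definition}

Given a nonnegative query vector $(v_i)$ and parameters $\lambda\in[0,1]$ and $\eta>0$, put
\begin{align*}
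\Sem(S)&=\lambda\sum_i v_i\sum_\omega\max_{a\in S}\mathrm{wt}_i(\omega,a),\\
\Inf(S)&=\frac{1-\lambda}{\eta}\sum_i v_i\sum_{b\in W}
\Bigl(1-\prod_{a\in S\cap\mathrm{ref}(b)}\bigl(1-p_i(a)p_i(b)\bigr)\Bigr).
\end{align*}

\begin{definition}[$k$-SIR~\cite{WLT}]
For $k\le|A|$, a $k$-SIR query asks for $S\subseteq A$ with $|S|\le k$ that maximizes
$f(S)=\Sem(S)+\Inf(S)$. The maximum is denoted by $\OPT$.
\end{definition}

\subsection{Properties and Challenges}

\textbf{Properties.}
An \emph{atom} $j$ is a nonempty set $N_j\subseteq A$ with a weight $\nu_j\ge0$. A set $S$
\emph{covers} it if $S\cap N_j\neq\varnothing$. Maximizing the covered weight when all atoms
have size at most $P$ is weighted maximum coverage with frequency $P$.

\begin{lemma}\label{lem:atoms}
Each of $\Sem(S)$ and $\Inf(S)$ is the weight covered by $S$ in a family of atoms that can be
listed in polynomial time for fixed $P$. The atoms of $\Inf$ have size at most $P$.
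\end{lemma}

\textbf{Challenges.}
The two scores have different limits of approximation.

\begin{theorem}\label{thm:hard}
Let $\varepsilon>0$.
(a) For $\lambda>0$, it is NP-hard to approximate $k$-SIR within $1-1/e+\varepsilon$ on
instances with $\Inf\equiv0$.
(b) For $\lambda<1$ and $P\ge3$, assuming the UGC, it is NP-hard to approximate $k$-SIR
within $\rho_P+\varepsilon$ on instances with $\Sem\equiv0$.
\end{theorem}

Appendices~\ref{app:atoms} and~\ref{app:hard} contain the proofs. Table~\ref{tbl:notation}
collects the notation of the next section.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{tbl:notation}
\begin{tabular}{l|l}\hline
$x_a,\ X_{ab},\ \Delta_{ab}$ & marginals, pair moments, and covariances of the relaxation\\
$\mu,\ w,\ s$ & mass, overlap, and value of an atom\\
$\sigma_a,\ \Lambda_a,\ c_a$ & noise level, log-normal variable, and base intensity of $a$\\
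$U,\ U_0$ & probability of missing an atom under our rounding and under independent rounding\\
\hline
\end{tabular}
\end{table}

\section{Query Processing}

We first describe the relaxation, and then the rounding algorithm and its guarantees.

\subsection{Semidefinite Relaxation}

Introduce a Boolean variable $y_a$ for each $a\in A$. For each atom $j$, introduce Boolean
variables $u_{ja}$, $a\in N_j\cup\{0\}$, which name an element covering $j$, or none. The
constraints are
\[
\sum_a y_a=k,\qquad \sum_{a\in N_j\cup\{0\}}u_{ja}=1,\qquad
u_{ja}y_a=u_{ja}\quad(a\in N_j).
\]
A \emph{pseudo-expectation} of degree $d$ is a linear functional $\pE$ on polynomials of
degree at most $d$. It satisfies $\pE1=1$, is nonnegative on squares, and respects all
multiples of the constraints, including the Boolean ones. These functionals form the
feasible region of a semidefinite program~\cite{Las}. Write
\[
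x_a=\pE y_a,\qquad X_{ab}=\pE y_ay_b,\qquad \Delta_{ab}=X_{ab}-x_ax_b.
\]

A \emph{configuration} on a set $N$ is a pair $(x,X)$ with $X_{aa}=x_a\in[0,1]$,
$0\le X_{ab}\le\min(x_a,x_b)$, and $\Delta=X-xx^{\top}\succeq0$. Its \emph{mass},
\emph{overlap}, and \emph{value} are
\[
\mu=\sum_{a\in N}x_a,\qquad
w=\max_{\mathcal T\text{ spanning tree on }N}\ \sum_{ab\in\mathcal T}X_{ab},\qquad
s=\min(1,\mu-w).
\]

\begin{lemma}\label{lem:relax}
A pseudo-expectation of degree at least $6$ induces a configuration on $A$. Its restriction
to $N_j$ has value $s\ge\pE[1-u_{j0}]$.
\end{lemma}

The proof is in Appendix~\ref{app:relax}.

\subsection{Log-Normal Rounding Algorithm}

A \emph{profile} is a function $\sigma:[0,1]\to[0,2]$ that vanishes at $0$ and on $(3/4,1]$.
Given a configuration and a profile, put $\sigma_a=\sigma(x_a)$ and round as follows.

Draw jointly Gaussian standard normal variables $G_a$ with correlations
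$C_{ab}=\Delta_{ab}/\sqrt{x_ax_b}$ for $a\neq b$, taking $C_{ab}=0$ if $x_ax_b=0$. They
exist because $\Delta\succeq0$ and $\Delta_{aa}\le x_a$. Let
\[
\Lambda_a=\exp(\sigma_aG_a-\sigma_a^2/2),\qquad
\text{and define }c_a\text{ by }\E\,e^{-c_a\Lambda_a}=1-x_a,
\]
with $c_a=\infty$ if $x_a=1$. Given $G$, select each $a$ independently with probability
$1-e^{-c_a\Lambda_a}$. Overall, $a$ is selected with probability $x_a$. An atom $N$ is missed
with probability
\[
U=\E\exp\Bigl(-\sum_{a\in N}c_a\Lambda_a\Bigr).
\]
The zero profile gives independent rounding, for which $U$ equals
$U_0=\prod_{a\in N}(1-x_a)$.

\medskip\noindent\textbf{Algorithm \textsc{Log-Normal Rounding} (LNR).}
The parameters are a profile, a target ratio $r_j\in[0,1]$ for each atom, and
$\varepsilon\in(0,1)$. Let $R=\lceil C_0\varepsilon^{-4}\rceil$ for a large absolute
constant $C_0$.
\begin{enumerate}
\item If $k<2/\varepsilon^2$, return an optimal set by enumeration.
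\item Find a pseudo-expectation of degree $2R+6$ that maximizes
$\sum_jr_j\nu_j\pE[1-u_{j0}]$.
\item Choose a uniform number in $\{0,\dots,R-1\}$ and repeat the following that many times.
Pick $b$ with probability $x_b/k$. With probability $x_b$, replace $\pE[\,\cdot\,]$ by
$\pE[y_b\,\cdot\,]/x_b$. Otherwise replace it by $\pE[(1-y_b)\,\cdot\,]/(1-x_b)$.
\item Round the resulting configuration to a set $S'$ as above.
\item Return $S'$ if $|S'|\le k$, and a uniformly random $k$-subset of $S'$ otherwise.
\end{enumerate}

\begin{example}
Consider two configurations of value $1$ on $P\ge3$ elements. In the first, $x_a=1/P$ and
$X_{ab}=0$. Independent rounding misses the atom with probability $(1-1/P)^P$. Here
$C_{ab}=-1/P$, so a positive noise level lowers this probability. In the second,
$x_a=1/(P-1)$ and $X_{ab}=1/(P-1)^2$. Now the $G_a$ are independent, and every profile covers
the atom with probability exactly $\rho_P$. We will find a profile for which the second
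configuration is the worst one.
\end{example}

The next lemma reduces the analysis to a single atom.

\begin{lemma}\label{lem:reduce}
Suppose that for each atom $j$, every configuration on $N_j$ satisfies $1-U\ge r_js$. Then,
for every $O\subseteq A$ with $|O|\le k$, the output $S$ of LNR satisfies
\[
\E f(S)\ge\sum_{j:\,O\cap N_j\ne\varnothing}r_j\nu_j-\varepsilon\,\OPT.
\]
\end{lemma}

Our two guarantees follow from different choices of the profile.

\begin{theorem}\label{thm:all}
There are numbers $r_P>1-(1-1/P)^P$, for $P\ge2$, with
\[
r_P\ge1-\frac1e+\frac{3}{2eP}-O(P^{-7/6}),
\]
for which the following holds. With a suitable profile, for every $k$-SIR query and every
$O\subseteq A$ with $|O|\le k$, LNR returns a set $S$ of at most $k$ elements with
\[
\E f(S)\ge(1-1/e)\,\Sem(O)+r_P\,\Inf(O)-\varepsilon\,\OPT.
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
There is an absolute constant $P_0$ such that, for every $P\ge P_0$, LNR with a suitable
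profile satisfies $\E f(S)\ge(\rho_P-\varepsilon)\OPT$ whenever all atoms of positive weight
have size at most $P$. This includes all $k$-SIR queries with $\lambda=0$ and all instances
of weighted maximum coverage with frequency $P$.
\end{theorem}

Lemma~\ref{lem:reduce} is proved in Appendix~\ref{app:reduce}. The theorems are proved in
Appendices~\ref{app:all} and~\ref{app:exact}, using the tools of Appendix~\ref{app:tools}.

\textbf{Complexity Analysis.}
Let $m=|A|+\sum_j|N_j|$, which is at most $2^P$ times a polynomial in the input size. The
enumeration and the semidefinite program take time $m^{O(\varepsilon^{-4})}$, and they
dominate the other steps. As is customary, we treat semidefinite programming, Gaussian
sampling, and the one-dimensional equations defining $c_a$ and $\sigma_a$ as exact.

\section{Conclusion}

For all large $P$, the approximation threshold of the influence score is
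$1-(1-1/(P-1))^P$ under the UGC. All but $O(P^{-7/6})$ of this coefficient can be obtained
together with the optimal coefficient $1-1/e$ on the semantic score. We have not computed
$P_0$, and our proof would give a large value. It remains open whether $P_0=3$ suffices,
whether the $O(P^{-7/6})$ term can be removed, and whether these ratios can be reached at
speeds suitable for live queries.

\appendix
\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma~\ref{lem:atoms}}\label{app:atoms}

\begin{proof}
For a topic $i$ and a word $\omega$, sort the elements so that their weights are
$z_1\ge\dots\ge z_{|A|}$, and put $z_{|A|+1}=0$. Make the first $l$ elements an atom of weight
$\lambda v_i(z_l-z_{l+1})$. The covered weight telescopes to
$\lambda v_i\max_{a\in S}\mathrm{wt}_i(\omega,a)$.

For a topic $i$ and $b\in W$, form a random subset of $\mathrm{ref}(b)$ by keeping each $a$
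independently with probability $p_i(a)p_i(b)$. Make each nonempty outcome an atom, with weight
$(1-\lambda)v_i/\eta$ times its probability. The random subset meets $S$ with probability
$1-\prod_{a\in S\cap\mathrm{ref}(b)}(1-p_i(a)p_i(b))$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
We use a single topic, so $p_1(a)=1$ for every element.

(a) Use no references, a uniform word distribution, and no repeated words within an element.
Then $f(S)$ is proportional to the number of words covered, and Feige's
theorem~\cite{Feige} applies.

(b) Use a vocabulary of one word, so that $\Sem\equiv0$. The window will contain
\emph{candidates}, followed by \emph{targets} that refer to them. Then $f(S)$ is proportional
to the number of targets that refer to $S$, and selecting a target is useless.

Take $\varepsilon$ small and rational. Let $Q=P-1$ and $\Omega=\{0,\dots,Q-1\}$. Define a
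distribution on $\Omega^P$ as follows. All coordinates are zero with probability $1/Q^2$.
For each $i$, coordinate $i$ is the only zero with probability $1/Q-1/Q^2$. Nonzero
coordinates are independent and uniform on $\Omega\setminus\{0\}$. Every pair of coordinates
is then uniform on $\Omega^2$, and some coordinate is always zero. Mix this distribution with
the uniform one, giving the latter weight $\varepsilon$, and call the result $\mathcal D$.

We use the following theorem of Mossel~\cite{Mos}, in the form applied in~\cite{AM}. Since
$\mathcal D$ is pairwise independent and has full support, there are $d,\tau>0$, independent
of $M$, with this property. Let the tuples $(z^1_l,\dots,z^P_l)$, $l\in[M]$, be independent
samples of $\mathcal D$. If all degree-$d$ influences of $g:\Omega^M\to[0,1]$ are below
$\tau$, then $|\E\prod_ig(z^i)-(\E g)^P|\le\varepsilon$.

The UGC~\cite{Khot}, in its standard regular form, concerns biregular bipartite graphs on
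$\mathcal U\cup\mathcal V$ with a permutation $\pi_{uv}$ of $[M]$ on each edge. A labeling
$\ell$ satisfies $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. It asserts that for every $\gamma>0$
there is an $M$ for which it is NP-hard to distinguish a satisfiable fraction of at least
$1-\gamma$ from one of at most $\gamma$.

The candidates are the pairs $(v,z)\in\mathcal V\times\Omega^M$, and
$k=|\mathcal V|Q^{M-1}$. A random target is obtained by choosing a uniform $u$, independent
neighbors $v_1,\dots,v_P$ of $u$, and $z^1,\dots,z^P$ as above. It refers to the candidates
$(v_i,z^i\circ\pi_{uv_i})$. Polynomially many targets realize this distribution exactly.

If $\ell$ satisfies a $1-\gamma$ fraction of the edges, then the $k$ candidates with
$z_{\ell(v)}=0$ cover at least a $1-P\gamma-\varepsilon$ fraction of the targets.

Now suppose that no labeling satisfies more than a $\gamma$ fraction, and let $|S|\le k$. Put
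$g_v(z)=\mathbf1[(v,z)\notin S]$ and $g_u(z)=\E_{v\sim u}g_v(z\circ\pi_{uv})$. The uncovered
fraction is $\E_u\E\prod_ig_u(z^i)$. Call $u$ exceptional if $g_u$ has a coordinate of
degree-$d$ influence at least $\tau$, and label $u$ with that coordinate. By convexity of
influences, for at least a $\tau/2$ fraction of its neighbors $v$, the matching coordinate of
$g_v$ has degree-$d$ influence at least $\tau/2$. Each $g_v$ has at most $2d/\tau$ such
coordinates. Labeling $v$ with a random one shows that the fraction of exceptional $u$ is at
most $4d\gamma/\tau^2$, which is below $\varepsilon$ for small $\gamma$. By Jensen's
inequality, the uncovered fraction is at least
\[
\E_u(\E g_u)^P-2\varepsilon\ge(1-1/Q)^P-2\varepsilon=1-\rho_P-2\varepsilon.
\]
Rescaling $\varepsilon$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:relax}}\label{app:relax}

\begin{proof}
A product of at most three Boolean literals equals its own square, so its pseudo-expectation
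is nonnegative. This gives the bounds on $x$ and $X$. Squares of affine functions give
$\Delta\succeq0$.

For a spanning tree $\mathcal T$ on $N_j$, let
$p=\sum_{a\in N_j}y_a-\sum_{ab\in\mathcal T}y_ay_b$. Rooting the tree at any $b$ gives
$p=y_b+\sum_{a\ne b}y_a(1-y_{\mathrm{parent}(a)})$. Hence
$\pE[u_{jb}p]\ge\pE[u_{jb}y_b]=\pE u_{jb}$, and also $\pE[u_{j0}p]\ge0$. Summing these
inequalities gives $\pE p\ge\pE[1-u_{j0}]$. Finally, $\pE[1-u_{j0}]\le1$.
\end{proof}

\subsection{Auxiliary Lemmas}\label{app:tools}

From here on, constants in $O(\cdot)$ are absolute. When analyzing $U$, we assume that all
$x_a<1$, since otherwise $U=0$.

\textbf{Intensities.}
We have $\E\Lambda_a=1$ and $\E\Lambda_a^2\le e^4$. Jensen's inequality gives
$c_a\ge-\ln(1-x_a)\ge x_a+x_a^2/2$. The function $c\mapsto1-\E e^{-c\Lambda_a}$ is concave,
and it exceeds $3/4$ at an absolute constant. Thus $c_a=O(x_a)$ when $x_a\le3/4$. Since
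$x_a\ge c_a-e^4c_a^2/2$, we then have $c_a=x_a+O(x_a^2)$.

\textbf{Interpolation.}
For standard normal variables with a linearly varying correlation matrix $C(t)$, Gaussian
integration by parts gives
\begin{equation}\label{eq:price}
\frac{d}{dt}\E\,\phi(G)=\sum_{a<b}C'_{ab}(t)\,\E\,\partial_a\partial_b\phi(G).
\end{equation}
We use this only for smooth $\phi$ with bounded derivatives. Put
\[
Y_a=c_a\Lambda_a,\qquad F=\exp\Bigl(-\sum_aY_a\Bigr),\qquad
T_{ab}=\sigma_a\sigma_bC_{ab}\ \ (a\ne b),\qquad T_{aa}=0.
\]
Let $\E_t$ denote expectation when the off-diagonal correlations are $tC_{ab}$, and let
$U(t)=\E_tF$. Then $U(0)=U_0$, $U(1)=U$, and
\begin{equation}\label{eq:first}
U'(t)=\sum_{a<b}T_{ab}\,\E_t[Y_aY_bF].
\end{equation}

\textbf{Level graphs.}
For $\ell\ge0$, let $\Gamma_\ell$ be the graph on $N$ whose edges are the pairs with
$X_{ab}>\ell$. Kruskal's algorithm shows that
\begin{equation}\label{eq:levels}
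w=\int_0^\infty\sum_{I\text{ component of }\Gamma_\ell}(|I|-1)\,d\ell.
\end{equation}
Let $w_a=\max_{b\ne a}X_{ab}$. Since $|I|\le2(|I|-1)$ whenever $|I|\ge2$,
\begin{equation}\label{eq:wa}
\sum_aw_a\le2w,\qquad\sum_{a\ne b}X_{ab}^2\le\Bigl(\sum_aw_a\Bigr)^2\le4w^2.
\end{equation}

The first lemma is the property of the log-normal distribution on which the algorithm rests.
Let $M_t=\exp(\sqrt t\,G-t/2)$ for a standard normal $G$, and put
$\psi(t,m)=-\ln\E e^{-mM_t}$. The function $\psi$ is continuous. It is increasing and concave
in $m$, with $\psi(t,0)=0$ and $\psi(0,m)=m$.

\begin{lemma}\label{lem:lognormal}
(i) If $m\ge1/2$ and $t>0$, then $\psi(t,m)>m-m^2t/2$.
(ii) If $0\le t<2$ and $m\ge\min\{20,1/(1-t/2)\}$, then $\psi(t,m)\ge1$.
\end{lemma}

\begin{proof}
For $t>0$, the density of $y=\ln M_t$ is proportional to $e^{-y^2/(2t)-y/2}$. So for
$p\in\{0,1\}$, the quantity $\E[(M_t^2-M_t^p)e^{-mM_t}]$ is a positive multiple of
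\[
\int_{-\infty}^\infty e^{-y^2/(2t)}\sinh\bigl((1-p/2)y\bigr)
\exp\bigl((1+p)y/2-me^y\bigr)\,dy.
\]
If $m\ge(1+p)/2$, then $(1+p)y<2m\sinh y$ for all $y>0$. The last factor of the integrand is
then smaller at $y$ than at $-y$. Hence
\begin{equation}\label{eq:reflect}
\E[M_t^2e^{-mM_t}]<\E[M_t^pe^{-mM_t}]\qquad\text{for }m\ge(1+p)/2.
\end{equation}
By It\^o's formula, $\partial_t\E e^{-mM_t}=\frac{m^2}2\E[M_t^2e^{-mM_t}]$. With $p=0$,
\eqref{eq:reflect} gives $\partial_t\psi>-m^2/2$, which proves (i).

The curve $m(t)=1/(1-t/2)$ satisfies $m\ge1$ and $m'=m^2/2$. Along it, the derivative of
$\E e^{-mM_t}$ is $\frac{m^2}2\E[(M_t^2-M_t)e^{-mM_t}]$, which is negative
by~\eqref{eq:reflect}. Thus $\psi(t,m(t))\ge\psi(0,1)=1$. Finally,
\begin{equation}\label{eq:quantile}
\Pr[M_t\ge e^{-2}]\ge\Pr[G\ge-0.7]>3/4\qquad(0\le t\le2),
\end{equation}
so $\E e^{-20M_t}\le1/4+e^{-20/e^2}<1/e$. Monotonicity in $m$ gives (ii).
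\end{proof}

The second lemma applies to every configuration, but it has an additive error.

\begin{lemma}\label{lem:compare}
There are shares $s_a\in[0,x_a]$ with $\sum_as_a=\mu-w$ for which the following holds. Put
$t_a=\sigma_a^2(1-s_a/x_a)$, with $t_a=0$ if $x_a=0$. For all $m_a,\pi_a\ge0$ with
$\sum_a\pi_a\le1$,
\[
\E\exp\Bigl(-\sum_a\pi_am_a\Lambda_a\Bigr)\le
\exp\Bigl(-\sum_a\pi_a\psi(t_a,m_a)\Bigr)
+e^2\Bigl(\sum_{a:\,\sigma_a>0}\pi_a^2m_a^2\Bigr)^{1/2}.
\]
Moreover, $\mu-w\ge\max_ax_a$.
\end{lemma}

\begin{proof}
Let $B_a$ be the set of pairs $(\ell,I)$ such that $0\le\ell<x_a$ and $I$ is the component of
$a$ in $\Gamma_\ell$. Use Lebesgue measure in $\ell$ and counting measure in $I$. Then
$|B_a|=x_a$ and $|B_a\cap B_b|\ge X_{ab}$. Every non-isolated vertex of $\Gamma_\ell$ has
$x_a>\ell$, so \eqref{eq:levels} gives $|\bigcup_aB_a|=\mu-w$. This proves the last claim.
Order the elements arbitrarily and put $s_a=|B_a\setminus\bigcup_{b<a}B_b|$.

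Let $\mathcal W$ be Gaussian white noise on this space. For $x_a>0$, replace $G_a$ by
$\mathcal W(B_a)/\sqrt{x_a}$. No correlation decreases, because
$C_{ab}\le X_{ab}/\sqrt{x_ax_b}$. The integrand on the left of the claimed inequality has
nonnegative mixed partial derivatives. By~\eqref{eq:price}, its expectation does not decrease.

After this replacement, let $\bar\Lambda_a$ be the conditional expectation of $\Lambda_a$
given the noise on $\bigcup_{b<a}B_b$. It has the law of $M_{t_a}$. The variables
$\Lambda_a-\bar\Lambda_a$ are martingale differences with second moment at most $e^4$, and
they vanish when $\sigma_a=0$. Since $e^{-y}$ is $1$-Lipschitz on $[0,\infty)$, replacing all
$\Lambda_a$ by $\bar\Lambda_a$ changes the expectation by at most the stated error. H\"older's
inequality now gives
$\E\prod_a(e^{-m_a\bar\Lambda_a})^{\pi_a}\le\prod_ae^{-\pi_a\psi(t_a,m_a)}$.
\end{proof}

The third lemma gives precise estimates when the overlap is small. Let $K$ be the covariance
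matrix of $(\sigma_aG_a)$ under $\E_t$. Thus $K_{aa}=\sigma_a^2$ and $K_{ab}=tT_{ab}$ for
$a\ne b$, and all entries lie in $[-4,4]$.

\begin{lemma}\label{lem:moments}
Suppose that $\mu\le2$, $w\le\zeta^2$, and $\max_ax_a\le\zeta^2$, with $\zeta$ sufficiently
small. Let $t\in[0,1]$. Then $\sum_bx_b(|K_{ab}|+|T_{ab}|)=O(\zeta)$ for every $a$. For
$p\le4$ and any $a_1,\dots,a_p$, not necessarily distinct,
\[
\E_t[Y_{a_1}\cdots Y_{a_p}F]=(1+O(\zeta))\,e^{-\mu}\,x_{a_1}\cdots x_{a_p}
\exp\Bigl(\sum_{i<j}K_{a_ia_j}\Bigr).
\]
\end{lemma}

\begin{proof}
For $b\ne a$, we have $X_{ab}\le\sqrt{x_aw_b}$, and so
$x_b|C_{ab}|\le\sqrt{x_bw_b}+\zeta^2x_b$. Cauchy--Schwarz and~\eqref{eq:wa} give the first
claim, since the term $b=a$ is at most $4\zeta^2$.

By a Gaussian change of measure, the expectation equals
\[
c_{a_1}\cdots c_{a_p}\exp\Bigl(\sum_{i<j}K_{a_ia_j}\Bigr)\,
\E_t\exp\Bigl(-\sum_bY_b\,e^{\sum_iK_{a_ib}}\Bigr).
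\]
By the first claim, the sum in the last exponent is within $O(\zeta)$ of $\sum_bY_b$ in $L^1$.
The sum $\sum_bY_b$ has mean $\mu+O(\zeta^2)$ and variance
$\sum_{a,b}c_ac_b(e^{K_{ab}}-1)=O(\zeta)$. A second-order Taylor expansion of $e^{-y}$ at
this mean shows that the last expectation is $e^{-\mu}+O(\zeta)$. Finally,
$c_a=(1+O(\zeta^2))x_a$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

\begin{proof}
We may assume $k\ge2/\varepsilon^2$. After padding to size $k$, the set $O$ gives a feasible
solution in Step~2. Each conditioning in Step~3 lowers the degree by at most two and preserves
the remaining moments in expectation. By Lemma~\ref{lem:relax} and the hypothesis,
$\E f(S')\ge\sum_{j:\,O\cap N_j\ne\varnothing}r_j\nu_j$.

Conditioning on $y_b$, with $0<x_b<1$, changes $x_a$ by a mean-zero amount of variance
$\Delta_{ab}^2/(x_b(1-x_b))$. If $x_b\in\{0,1\}$, then $\Delta_{ab}=0$. So one iteration
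lowers $\sum_ax_a(1-x_a)\in[0,k]$ by at least $\|\Delta\|_F^2/k$ in expectation. The
configuration in Step~4 therefore satisfies $\E\|\Delta\|_F^2\le k^2/R$.

Fix this configuration and apply~\eqref{eq:first} to a pair $\{a,b\}$. The selections of $a$
and $b$ are uncorrelated if $\sigma_a\sigma_b=0$. Otherwise their covariance is
$O(|C_{ab}|c_ac_b)=O(\sqrt{x_ax_b}\,|\Delta_{ab}|)$. Thus $|S'|$ has mean $k$ and variance at
most $k+O(k\|\Delta\|_F)$. Averaging over Step~3 gives
\[
\E(|S'|-k)^2\le k+O(k^2/\sqrt R)\le\varepsilon^2k^2.
\]
If $|S'|>k$, a random $k$-subset has expected score at least $kf(S')/|S'|$. In particular,
$f(S')/|S'|\le\OPT/k$. So Step~5 loses at most $(|S'|-k)^+\OPT/k$ in conditional expectation,
and at most $\varepsilon\,\OPT$ overall.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

\begin{proof}
By Lemmas~\ref{lem:atoms} and~\ref{lem:reduce}, it suffices to find a profile with
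$1-U\ge(1-1/e)s$ for all configurations, and $1-U\ge r_Ps$ when $|N|\le P$.

First let $P$ be large. Put $\zeta=C_2P^{-1/6}$ and $\delta=C_1\zeta$, where the absolute
constants $C_1,C_2\ge1$ are chosen below, in this order. Use
\[
\sigma(x)^2=2(1-\delta)\quad\text{for }0<x\le9/P,\qquad\sigma(x)=0\quad\text{otherwise}.
\]
Let $\gamma=(3/2-C_3\delta)/P$ if $|N|\le P$, where $C_3$ is a large absolute constant, and let
$\gamma=0$ otherwise. We claim that
\begin{equation}\label{eq:claim}
U\le\exp(-s-\gamma s^3).
\end{equation}
For $0\le\gamma\le1/6$, the function $1-\exp(-s-\gamma s^3)$ is concave on $[0,1]$. So
\eqref{eq:claim} gives $1-U\ge(1-e^{-1-\gamma})s$, which proves the theorem for large $P$.

Discard the elements with $x_a=0$. We first prove~\eqref{eq:claim} when all $x_a\le9/P$.

\smallskip\noindent\textbf{Case 1 ($\mu-s\le\zeta^2$).}
Here $w\le\zeta^2$ and $\mu\le1+\zeta^2$, so Lemma~\ref{lem:moments} applies. Write
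$T_{ab}=2(1-\delta)(z_{ab}-\sqrt{x_ax_b})$, where $z_{ab}=X_{ab}/\sqrt{x_ax_b}\in[0,1]$. Then
$1-O(\zeta)\le e^{tT_{ab}}\le1+O(z_{ab})$. Integrating~\eqref{eq:first} and
using~\eqref{eq:wa} gives
\[
e^\mu(U-U_0)\le2(1-\delta)\Bigl[(1+O(\zeta))\sum_{a<b}\sqrt{x_ax_b}\,X_{ab}+O(w^2)
-(1-O(\zeta))\sum_{a<b}(x_ax_b)^{3/2}\Bigr].
\]
Within a component $I$ of a level graph,
$\sum_{a<b}\sqrt{x_ax_b}\le\sum_{a<b}(x_a+x_b)/2\le(|I|-1)\mu/2$. By~\eqref{eq:levels}, the
first sum in the brackets is at most $\mu w/2$. We also have
$e^\mu U_0\le1-(\frac12-O(\zeta))\sum_ax_a^2$ and $\sum_ax_a^3\le\zeta^2\sum_ax_a^2$. For large
enough $C_1$, it follows that
\[
e^\mu U\le1+w-(1-O(\delta))
\Bigl[\frac12\sum_ax_a^2+\Bigl(\sum_ax_a^{3/2}\Bigr)^2\Bigr].
\]
If $|N|\le P$, the last bracket is at least $\mu^2/(2P)+\mu^3/P\ge3s^3/(2P)$. Since
$1+y\le e^y$ and $\mu-w\ge s$, we obtain~\eqref{eq:claim}.

\smallskip\noindent\textbf{Case 2 ($\mu-s>\zeta^2$).}
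Take the shares of Lemma~\ref{lem:compare} and set
\[
\pi_a=\frac{s_a}{\max(1,\mu-w)},\qquad\beta_a=\frac{\pi_a}{x_a},\qquad
m_a=\min\Bigl\{20,\frac1{\beta_a+\delta(1-\beta_a)}\Bigr\}.
\]
Then $\sum_a\pi_a=s$ and $1-t_a/2\ge\beta_a+\delta(1-\beta_a)$. So $\psi(t_a,m_a)\ge1$ by
Lemma~\ref{lem:lognormal}(ii). In addition,
\[
x_a-\pi_am_a\ge\frac{x_a\,\delta(1-\beta_a)}{\beta_a+\delta(1-\beta_a)}\ge\delta(x_a-\pi_a).
\]
We can therefore choose $d_a\in[0,x_a-\pi_am_a]$ with $\sum_ad_a=\delta\zeta^2$. Put
$Z_1=\sum_a\pi_am_a\Lambda_a$ and $Z_2=\sum_ad_a\Lambda_a$, so that $U\le\E e^{-Z_1-Z_2}$.
Since $\sum_a\pi_a^2m_a^2\le180/P$, Lemma~\ref{lem:compare} gives
$\E e^{-Z_1}\le e^{-s}+O(P^{-1/2})$.

By Markov's inequality, $Z_1\le80$ with probability at least $3/4$. By~\eqref{eq:quantile}
and Markov's inequality, with probability at least $1/2$ the elements with
$\Lambda_a\ge e^{-2}$ carry at least half of $\sum_ad_a$. On that event,
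$Z_2\ge\delta\zeta^2/(2e^2)$. Both events hold together with probability at least $1/4$. Hence
$\E[e^{-Z_1}(1-e^{-Z_2})]\ge c\,\delta\zeta^2$ for an absolute $c>0$. As
$\delta\zeta^2=C_1C_2^3P^{-1/2}$, a large enough $C_2$ gives
$U\le e^{-s}-P^{-1/2}\le e^{-s-\gamma}$.

\smallskip\noindent\textbf{Larger marginals.}
In a general configuration, let $s'$ be the value of the part with $x_a\le9/P$, and let $\mu''$
be the mass of the rest. A spanning tree of a subset extends to one of $N$, so
$s\le s'+\mu''$. The rest is rounded independently, which gives
\[
-\ln U\ge s'+\gamma s'^3+\Bigl(1+\frac9{2P}\Bigr)\mu''.
\]
On $[0,1]$, the function $s+\gamma s^3$ is increasing with slope at most $1+9/(2P)$. This
proves~\eqref{eq:claim}.

\smallskip\noindent\textbf{The remaining values of $P$.}
Fix $P\ge2$ and put $\alpha=1-(1-1/P)^P$. Let $\sigma(x)=\sigma_0$ on $[1/(2P),3/(2P)]$ and
$\sigma(x)=0$ elsewhere, for a small $\sigma_0>0$ depending on $P$. Call $a$ perturbed if
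$\sigma_a>0$. With $n'$ perturbed elements, \eqref{eq:first} gives
$|U-U_0|\le n'^2\sigma_0^2$.

Consider an atom of any size. If it has no perturbed element, then $U\le e^{-s}$. Otherwise,
discard perturbed elements until at most $4P$ remain, which cannot decrease $U$. Now
$U_0\le\exp(-s-1/(8P^2))$ with the original $s$, because either nothing was discarded or the
remaining mass is at least $2$. So $U\le e^{-s}$ for small $\sigma_0$.

If $|N|\le P$, pad $N$ to size $P$ with zero marginals. By the AM--GM inequality and
concavity, $(1-U_0)/\min(1,\mu)\ge\alpha$, with equality only at $x=(1/P,\dots,1/P)$. This
ratio tends to $1$ as $\mu\to0$. By compactness, there is $c_P>0$ such that
$1-U_0\ge(\alpha+c_P)s$ unless
\[
\max_a|x_a-1/P|\le1/(8P^3)\quad\text{and}\quad w\le1/(4P^2).
\]
Outside this exceptional set, either $U=U_0$, or some element is perturbed and $s\ge1/(2P)$.
In both cases $1-U\ge(\alpha+c_P/2)s$ for small $\sigma_0$. Inside it, all elements are
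perturbed, $\Delta_{ab}\le-1/(2P^2)$ for all $a\neq b$, and $\E_t[Y_aY_bF]$ is bounded below
in terms of $P$. So \eqref{eq:first} gives $U\le U_0-c'_P\sigma_0^2$ with $c_P'>0$. Thus some
$r_P>\alpha$ works for all configurations with $|N|\le P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
By Lemma~\ref{lem:reduce}, it suffices to prove $1-U\ge\rho_Ps$ for configurations on exactly
$P$ elements, where zero marginals are allowed. We fix a small absolute constant $\zeta$ and
then take $P$ sufficiently large, in particular $P\ge10\zeta^{-2}$. Constants in $O(\cdot)$
depend on neither. Terms $o(1)$ tend to zero as $P\to\infty$, uniformly over configurations.

\smallskip\noindent\textbf{Step 1: the profile.}
Put
\[
q=\frac1{P-1},\qquad\kappa=\frac{2q}{(1-q)^2}=\frac{2+O(1/P)}P,\qquad
h(\xi)=\begin{cases}\min\{1,\sqrt{9\xi/5}\}&\text{if }\xi\le10,\\
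0&\text{if }\xi>10.\end{cases}
\]
Write $\xi_a=Px_a$ and $h_a=h(\xi_a)$. If $h_a=0$, let $\sigma_a=g_a=0$. Otherwise choose
$\sigma_a\in[0,2]$, as a function of $x_a$, so that
\[
g_a:=\frac{\sigma_a\E[Y_ae^{-Y_a}]}{\sqrt{x_a}\,(1-x_a)}=\sqrt\kappa\,h_a.
\]
The middle expression is continuous in $\sigma_a$ and equals $(1+O(1/P))\sigma_a\sqrt{x_a}$.
So a solution exists, and
\begin{equation}\label{eq:profile}
\sigma_a^2=(1+O(1/P))\min\{3.6,\,2/\xi_a\}\qquad(0<\xi_a\le10).
\end{equation}
By~\eqref{eq:first} and independence at $t=0$,
\begin{equation}\label{eq:L}
U'(0)=U_0L,\qquad\text{where }
L=\sum_{a<b}g_ag_b\Delta_{ab}=\kappa\sum_{a<b}h_ah_b\Delta_{ab}.
\end{equation}
We will also need the inequality
\begin{equation}\label{eq:h}
\xi(1-h(\xi))\le(\xi-1)^2/5\qquad(\xi\ge0).
\end{equation}
It is immediate for $\xi\ge5/9$. For $\xi=5h^2/9<5/9$, we have $1-\xi\ge(1-h)+4h/9$ and
$1-\xi=(1-h^2)+4h^2/9$. Hence $(1-\xi)^2\ge\frac{16}9\max\{h(1-h),h^2(1-h^2)\}$. It follows
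that $\xi(1-h)/(1-\xi)^2\le\frac5{16}\min\{h,1/(1+h)\}<1/5$.

\smallskip\noindent\textbf{Step 2: configurations with room to spare.}
Suppose $s\le1/300$. Lower the coefficients $c_a$ until their sum is $s$, and use
$1-e^{-y}\ge y-y^2/2$. This gives $1-U\ge s-e^4s^2/2\ge0.9s\ge\rho_Ps$.

For the other cases, define on $[0,10]\times[0,1]$ the continuous function
\[
\Psi(\xi,r)=\psi\bigl(r\min\{3.6,2/\xi\},\,\xi\bigr)-\xi(1-r).
\]
It vanishes when $\xi r=0$, and it is positive otherwise. For $\xi\ge1/2$, positivity follows
from Lemma~\ref{lem:lognormal}(i). For $\xi<1/2$, concavity and the same lemma give
$\psi(t,\xi)\ge2\xi\,\psi(t,1/2)>\xi(1-t/4)$, which suffices. By compactness,
$\Psi(\xi,r)\ge c_\zeta(\xi r-\zeta^2/2)^+$ for some $c_\zeta\in(0,1]$.

Apply Lemma~\ref{lem:compare} with $\pi_a=1/P$. Take $m_a=\xi_a$ if $\xi_a\le10$, and
$m_a=Pc_a$ otherwise. Its error term is $O(P^{-1/2})$. For $0<\xi_a\le10$, use the bound on
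$\Psi$ at $r=1-s_a/x_a$, together with~\eqref{eq:profile} and uniform continuity. For
$\xi_a>10$, use $t_a=0$ and $c_a\ge x_a+x_a^2/2$. Since $\sum_a(x_a-s_a)=w$, we get
\[
U\le\exp\Bigl(-(\mu-w)-c_\zeta(w-\zeta^2/2)^+-\frac12\sum_{a:\,\xi_a>10}x_a^2\Bigr)+o(1).
\]
Suppose that $w>\zeta^2$, or $\max_ax_a>\zeta^2$, or $\mu-w>1+\zeta^2$, or
$1/300\le s\le1-\zeta^2$. Then $1-U\ge(1-1/e)s+c'_\zeta-o(1)$ for some $c'_\zeta>0$. In the
last case this uses the strict concavity of $1-e^{-s}$. Since $\rho_P\to1-1/e$, these cases
are settled. We may now assume
\begin{equation}\label{eq:critical}
w\le\zeta^2,\qquad\max_ax_a\le\zeta^2,\qquad|\mu-w-1|\le\zeta^2.
\end{equation}

\smallskip\noindent\textbf{Step 3: the first-order term.}
Let $\bar x=\mu/P$, and define
\[
V=\sum_a(x_a-\bar x)^2,\quad J=w-\frac2P\sum_{a<b}X_{ab},\quad
D=\sum_{a<b}(1-h_ah_b)X_{ab},\quad Z=V+J+\frac DP.
\]
These are nonnegative. For $J$, note that a uniform spanning tree contains each pair with
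probability $2/P$.

The second derivative of $\ln(1-x)$ is at most $-1$, so $\ln U_0\le P\ln(1-\bar x)-V/2$. Next,
use $\sum_{a<b}x_ax_b=\binom P2\bar x^2-V/2$ and $1-h_ah_b\le(1-h_a)+(1-h_b)$
in~\eqref{eq:L}. This gives
\[
L\le\kappa\Bigl[\frac P2(w-J)-D-\binom P2\bar x^2+\frac V2+\mu\sum_ax_a(1-h_a)\Bigr].
\]
If $h_a<1$, then $|\xi_a-1|\ge4/9$, whereas $|\mu-1|\le2\zeta^2$. So \eqref{eq:h} yields
$\sum_ax_a(1-h_a)\le(1/5+O(\zeta))PV$. The total coefficient of $V$ in $\ln U_0+L$ is
therefore at most $-1/2+2/5+O(\zeta)\le-1/20$. Since $\kappa P\ge2$, we obtain
\[
\ln U_0+L\le\varphi(\bar x)+\frac{\kappa P}2(1-\mu+w)-\frac Z{20},
\]
where
\[
\varphi(x)=P\ln(1-x)+\frac{\kappa P}2(1-x)\bigl((P-1)x-1\bigr).
\]
The function $\varphi$ is concave, and $\varphi'(q)=0$ by the choice of $\kappa$. Its maximum
is $\varphi(q)=\ln(1-\rho_P)$. Thus
\begin{equation}\label{eq:firstorder}
\ln U_0+L\le\ln(1-\rho_P)+\frac{\kappa P}2(1-\mu+w)-\frac Z{20}.
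\end{equation}
The next three steps show that $\ln U\le\ln U_0+L+O(\zeta)Z$.

\smallskip\noindent\textbf{Step 4: $Z$ controls the spread of the covariances.}
Let $\theta$ be the least level at which all components of $\Gamma_\theta$ have at most $P/2$
vertices. By~\eqref{eq:levels}, $\theta\le3w/P$. Also, $J$ is the integral over $\ell$ of the
sum, over the components $I$ of $\Gamma_\ell$, of the nonnegative terms
\[
(|I|-1)(1-|I|/P)+\frac2P\,\#\{\text{non-edges inside }I\}.
\]
For $\ell\ge\the\numexpr0\relax+\theta$, a component with $|I|\ge2$ contributes at least
$|I|/4$. For $\ell<\theta$, the largest component $I$ has $|I|-1\ge P/3$, and at most
$P(P-|I|)$ pairs are not inside it. So it contributes at least $1/(3P)$ times the number of
non-edges of $\Gamma_\ell$. Integrating gives
\begin{equation}\label{eq:spread}
\sum_a(w_a-\theta)^+\le4J,\qquad\sum_{a<b}(\theta-X_{ab})^+\le3PJ.
\end{equation}
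Consequently $\sum_{a<b}(X_{ab}-\theta)^2\le8J^2+3P\theta J=O(\zeta^2J)$. We also have
$\sum_{a,b}(x_ax_b-\bar x^2)^2\le4V\sum_ax_a^2=O(\zeta^2V)$. For $a\ne b$, write
$\Delta_{ab}=\bar\Delta+\Delta'_{ab}$, where $\bar\Delta=\theta-\bar x^2$. We have shown that
\begin{equation}\label{eq:flat}
P|\bar\Delta|=O(\zeta^2),\qquad\sum_{a\ne b}(\Delta'_{ab})^2=O(\zeta^2Z).
\end{equation}

\smallskip\noindent\textbf{Step 5: the second derivative.}
Let $u=(\sqrt{x_a})_a$, and let $H$ be the matrix with zero diagonal and off-diagonal entries
$H_{ab}=\sqrt{x_ax_b}\,T_{ab}=\sigma_a\sigma_b\Delta_{ab}$. Put
\[
\tau=\|H\|_F,\qquad\chi=\sum_{a,b}H_{ab}^2|T_{ab}|.
\]
By~\eqref{eq:wa} and~\eqref{eq:critical}, $\tau=O(\zeta^2)$. Applying~\eqref{eq:price}
to~\eqref{eq:first} gives
\[
U''(t)=\E_t\Bigl[\Bigl(\Bigl(\sum_{a<b}T_{ab}Y_aY_b\Bigr)^2
-\sum_aY_a\Bigl(\sum_bT_{ab}Y_b\Bigr)^2+\sum_{a<b}T_{ab}^2Y_aY_b\Bigr)F\Bigr].
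\]
Expand this into monomials in $Y$. By Lemma~\ref{lem:moments}, replacing each $Y_a$ by $x_a$
and $F$ by $e^{-\mu}$ has relative error $O(\zeta+\sum_{i<j}|K_{a_ia_j}|)$ in the monomial
indexed by $a_1,\dots,a_p$.

To sum these errors, let $d_a=\sum_bx_b|T_{ab}|$. Then $d_a=O(\zeta)$, and Cauchy--Schwarz
gives $\sum_ax_ad_a\le2\tau$ and $\sum_ax_ad_a^2\le2\tau^2$. The relative errors $O(\zeta)$
contribute $O(\zeta\tau^2)$ in total. Up to symmetry, the other errors in the first two terms
are
\begin{align*}
\sum x_ax_bx_{a'}x_{b'}|T_{ab}T_{a'b'}K_{ab}|&\le2\tau^3,\\
\sum x_ax_bx_{a'}x_{b'}|T_{ab}T_{a'b'}K_{aa'}|
&\le\sum_ax_ad_a^2\sum_{a'}x_{a'}|K_{aa'}|,\\
\sum x_ax_bx_{b'}|T_{ab}T_{ab'}K_{ab}|&\le\tau^2\max_ad_a,\\
\sum x_ax_bx_{b'}|T_{ab}T_{ab'}K_{bb'}|&\le\tau^2\max_b\sum_{b'}x_{b'}|K_{bb'}|.
\end{align*}
The second and fourth lines use $2|yz|\le y^2+z^2$. Each right side is $O(\zeta\tau^2)$ by
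Lemma~\ref{lem:moments}. The remaining error, in the third term, is $O(\chi)$. So, uniformly
in $t$,
\[
e^\mu U''(t)=\bigl(\tfrac12u^\top Hu\bigr)^2-\|Hu\|^2+\tfrac12\tau^2+O(\zeta\tau^2+\chi).
\]
By Step~1, $L=\frac12u^\top Hu+O(\tau/P)=O(\tau)$. Also $e^{-\mu}=(1+O(\zeta))U_0$ and
$1+L+L^2/2=e^L+O(\tau^3)$. Taylor's formula and~\eqref{eq:L} now give
\begin{equation}\label{eq:taylor}
U=U_0(e^L+\mathcal R),\qquad
\mathcal R=\tfrac14\tau^2-\tfrac12\|Hu\|^2+O(\zeta\tau^2+\chi).
\end{equation}

\smallskip\noindent\textbf{Step 6: $\mathcal R\le O(\zeta)Z$.}
Put $\Xi=Z+P^2\bar\Delta^2$, and call $a$ \emph{weak} if $h_a<0.99$.

Suppose first that at least $\zeta P$ elements are weak. Each has $|x_a-\bar x|\ge1/(3P)$, so
$V\ge\zeta/(9P)$. At least $\zeta\binom P2$ pairs contain a weak element, so
\eqref{eq:spread} gives $100D\ge\zeta\binom P2\theta-3PJ$. These two bounds imply
$\zeta P|\bar\Delta|\le\zeta P(\theta+\bar x^2)=O(Z)$. By~\eqref{eq:flat},
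$P^2\bar\Delta^2=O(\zeta Z)$, and hence $\tau^2=O(\zeta Z)$. Since $\chi\le4\tau^2$, the claim
follows.

Now suppose that fewer than $\zeta P$ elements are weak. With
$\boldsymbol\sigma=(\sigma_a)_a$, write
$H=\bar\Delta\,\boldsymbol\sigma\boldsymbol\sigma^\top+H'$. By~\eqref{eq:flat},
$\|H'\|_F^2=O(\zeta^2Z+P\bar\Delta^2)=O(\zeta^2\Xi)$. Therefore $\tau^2=O(\Xi)$ and
\[
\tfrac14\tau^2-\tfrac12\|Hu\|^2
=\tfrac12\bar\Delta^2\|\boldsymbol\sigma\|^2
\bigl(\tfrac12\|\boldsymbol\sigma\|^2-\langle\boldsymbol\sigma,u\rangle^2\bigr)+O(\zeta\Xi).
\]
By~\eqref{eq:profile}, $\|\boldsymbol\sigma\|^2\le3.7P$. Every element that is not weak has
$\sigma_a\sqrt{x_a}\ge0.98\sqrt{2/P}$. So $\langle\boldsymbol\sigma,u\rangle^2\ge1.9P$, and
$\|\boldsymbol\sigma\|^2\ge1.9P/\mu\ge P$. The main term is thus at most
$-P^2\bar\Delta^2/40$.

To bound $\chi$, split the pairs into three classes and use~\eqref{eq:flat} in each.
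\begin{itemize}
\item The $O(\zeta P^2)$ pairs with a weak element contribute
$O(\zeta P^2\bar\Delta^2+\zeta^2Z)$.
\item The other pairs with $|\Delta'_{ab}|>\zeta^2/P$ have
$|\Delta_{ab}|=O(|\Delta'_{ab}|)$, so they contribute $O(\zeta^2Z)$.
\item The remaining pairs have $x_a,x_b\ge1/(2P)$ and $|\Delta_{ab}|=O(\zeta^2/P)$. Hence
$|T_{ab}|=O(\zeta^2)$, and they contribute $O(\zeta^2\tau^2)$.
\end{itemize}
So $\chi=O(\zeta\Xi)$. For small $\zeta$, we conclude that
$\mathcal R\le-P^2\bar\Delta^2/40+O(\zeta\Xi)\le O(\zeta)Z$.

\smallskip\noindent\textbf{Step 7: the ratio.}
Since $L=O(\zeta^2)$, \eqref{eq:taylor} and Step~6 give $\ln U\le\ln U_0+L+O(\zeta)Z$. For
small $\zeta$, the term $-Z/20$ in~\eqref{eq:firstorder} absorbs this error. Therefore
\[
U\le(1-\rho_P)\exp\Bigl(\frac{\kappa P}2(1-\mu+w)\Bigr)
\le(1-\rho_P)\exp\Bigl(\frac{\kappa P}2(1-s)\Bigr).
\]
Here $0\le1-s\le\zeta^2$, $\kappa P/2=1+O(1/P)$, and $1-\rho_P\le1/e$. The right side is thus
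at most $1-\rho_P+(1-s)/2\le1-\rho_Ps$, as required.
\end{proof}

\end{document}
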